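# THE STABLE CLUSTER CAPACITY OF MEAN–COVARIANCE CAUSAL ATTENTION IS EXACTLY $d$ IN EVEN DIMENSION $d$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To first order in the inverse temperature, causal attention on $\mathbb S^{d-1}$ depends only on the prefix mean and covariance. Recent work proves decay of Fourier modes in logarithmic token position around one cluster. It also constructs multi-cluster equilibria of this truncated model, leaving their stability open. We determine how many clusters the mode estimate can be extended to, for position-independent mean-field states with one head and fixed weights. The maximum over all weights is exactly $d$ when $d$ is even, and is $d$ or $d+1$ when $d$ is odd. Zero-mean states, which include the earlier clustered equilibria, are never stable beyond one antipodal pair. In contrast, every mixture of orthonormal directions, with any prescribed positive masses, is stable for suitable weights. The score matrix can be arbitrarily small, at the cost of an ill-conditioned value matrix. The construction also works for exact softmax, and its states are locally exponentially stable for the nonlinear transport equation.

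## 1 INTRODUCTION

Attention layers can be modeled as a flow of tokens on a sphere (Geshkovski et al., 2023; Karagodin et al., 2024). Anonymous (2026) expands the causal flow at high temperature into a mean term and a covariance term. That paper shows that prefix averaging acts on Fourier modes in logarithmic token position through the multiplier $(1-i\xi)^{-1}$. Under a spectral gap, it deduces mode decay around a single cluster.

For several clusters, it constructs stationary measures with zero mean. It proposes that such balance lets the covariance term sustain the clusters, but it does not prove stability. This leads to the following question:

> *How many clusters can the mean and the covariance hold in a stable state?*

### 1.1 Our Main Contributions

We call a stationary mixture *stable* if its Fourier modes decay exponentially, uniformly in the frequency.

- **An upper bound.** A stable state of the truncated model has at most $2\lceil d/2\rceil$ clusters. If its mean is zero, it is an antipodal pair.
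- **A matching construction.** Any $K\le d$ orthonormal clusters, with any positive masses, are stable for suitable weights with arbitrarily small scores. This holds for the truncated model and, with a different value matrix, for exact softmax. The upper bound is therefore attained in every even dimension.
- **Nonlinear stability.** Stable states attract all small mass-preserving displacements of their clusters, uniformly over token positions. We also give finite-token versions, for unmasked attention and for causal attention after a frozen prefix.
- **The role of truncation.** At low temperature, exact softmax on $\mathbb S^1$ supports any number of clusters whose modes all decay, apart from rigid rotation.

**Organization.** Section 2 defines stability. Section 3 gives the upper bound, and Section 4 gives the construction and its consequences. Appendix A discusses earlier work, and Appendix B contains the proofs.

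## 2 CLUSTER STATES AND THEIR FOURIER MODES

**The two models.** Fix $d\ge2$, a value matrix $V$, a query–key matrix $T$ and $\beta\ge0$. Put $S=\beta T$ and $\mathsf P_x=I-xx^\top$. For a probability measure $\nu$ on $\mathbb S^{d-1}$ with mean $m_\nu$ and covariance $\Sigma_\nu$, let

$$
\Phi^{\rm mc}(p,\nu)=m_\nu+\Sigma_\nu p,\qquad
\Phi^{\rm sm}(p,\nu)=\frac{\int z\,e^{p\cdot z}\,\nu(dz)}{\int e^{p\cdot z}\,\nu(dz)} .
$$

The velocity of a token $x$ attending to $\nu$ is

$$
f(x,\nu)=\mathsf P_x\,V\,\Phi(S^\top x,\nu).
$$

The choice $\Phi^{\rm mc}$ gives the *mean–covariance model*, and $\Phi^{\rm sm}$ gives *exact softmax*. The law $\mu_{t,s}$ at depth $t$ and position $s\in(0,1]$ is transported along the characteristics of

$$
\partial_t\mu_{t,s}+\nabla_{\mathbb S}\cdot\big(\mu_{t,s}\,f(\cdot,\nu_{t,s})\big)=0,
\qquad \nu_{t,s}=\frac1s\int_0^s\mu_{t,u}\,du. \tag{1}
$$

For $\Phi^{\rm mc}$, this is equation (7) of Anonymous (2026).

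**Cluster states.** A *$K$-cluster state* is a probability measure $\mu_*=\sum_{k=1}^K\alpha_k\delta_{v_k}$ with distinct atoms, positive masses, and $f(v_k,\mu_*)=0$ for all $k$. Then $\mu_{t,s}\equiv\mu_*$ solves (1).

Displace the atoms by $Y=(y_1,\dots,y_K)\in E:=\bigoplus_k v_k^\perp$. Let $J$ be the block-diagonal derivative of $(f(v_k,\mu_*))_k$ with respect to the query points. Let $B$ be its derivative with respect to the atoms of the measure. The linearization of (1) is

$$
\partial_tY=JY+B\,\frac1s\int_0^sY(u)\,du .
$$

The amplitude of the harmonic $s^{-i\xi}$ therefore evolves by the matrix $J+(1-i\xi)^{-1}B$.

**Definition 2.1.** A cluster state is *stable* if there are $C,\kappa>0$ such that

$$
\big\|e^{t(J+(1-i\xi)^{-1}B)}\big\|\le Ce^{-\kappa t}\qquad(\xi\in\mathbb R,\ t\ge0).
$$

The *capacity* $\operatorname{Cap}(d)$ is the largest $K$ for which the mean–covariance model has a stable $K$-cluster state for some $V,T,\beta$.

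For $K=1$, this is the form of estimate proved in Theorem B.9 of Anonymous (2026). A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 2.2.** *A cluster state is stable if and only if $J+\zeta B$ is Hurwitz for every $\zeta$ in the disc*

$$
\mathbb D=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge|\zeta|^2\}.
$$

Taking $\zeta=0$ shows that every atom of a stable state is an asymptotically stable zero of $f(\cdot,\mu_*)$.

## 3 AN UPPER BOUND ON THE NUMBER OF CLUSTERS

A closed spherical cap is *trapping* for a vector field if the field points strictly inward on its boundary.

**Theorem 3.1 (Cluster bound).** *In the mean–covariance model, let $V,T,\beta$ and the probability measure $\nu$ be arbitrary, and put $g=f(\cdot,\nu)$.*

*(a) The field $g$ has at most $2\lceil d/2\rceil$ asymptotically stable zeros, and at most $2\lceil d/2\rceil$ disjoint trapping caps.*

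*(b) If $V\Sigma_\nu T^\top$ is symmetric, for instance if $V$ is a multiple of $T$, then $g$ has at most two asymptotically stable zeros.*

*(c) If $Vm_\nu=0$, the asymptotically stable zeros of $g$ lie in one antipodal pair.*

Since $\nu$ is arbitrary, the theorem applies at each position and depth of any solution of (1).

The mixtures in Theorems B.13 and B.14 of Anonymous (2026) have zero mean. By (c), none is stable unless it consists of a single antipodal pair. By (a), three clusters on $\mathbb S^1$ never form a stable state of the truncated model.

## 4 STABLE STATES THAT ATTAIN THE BOUND

### 4.1 Orthonormal Clusters with Prescribed Masses

**Theorem 4.1 (Construction).** *Fix either model, $2\le K\le d$, orthonormal vectors $v_1,\dots,v_K$, and positive masses $\alpha_k$ with sum one. For all $\beta,\epsilon>0$ there are $V,T$ with $\beta\|T\|\le\epsilon$ for which $\sum_k\alpha_k\delta_{v_k}$ is a stable $K$-cluster state.*

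**Corollary 4.2 (Capacity).** *$\operatorname{Cap}(d)=d$ for even $d$, and $d\le\operatorname{Cap}(d)\le d+1$ for odd $d$.*

The construction gives each coordinate its own time scale. Alternating signs make the field attract at every cluster. However, moving a cluster also changes the field, and this feedback is large when the scores are small. We arrange that its leading part at each time scale is real and negative. The inequality $\operatorname{Re}\zeta\ge|\zeta|^2$ then lets this part absorb the remaining terms at all frequencies.

For these states, $\|m\|/\sqrt{\operatorname{tr}\Sigma}=|\alpha|/\sqrt{1-|\alpha|^2}$, which can be arbitrarily large. No threshold on this ratio can therefore predict collapse for all weights.

### 4.2 From Fourier Modes to Nonlinear Stability

Let $W_\infty$ denote the $\infty$-Wasserstein distance.

**Theorem 4.3 (Nonlinear stability).** *Let $\mu_*$ be a stable cluster state of either model. There are $\delta,C,\kappa>0$ with the following properties.*

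*(a) If $\delta_0:=\sup_sW_\infty(\mu_{0,s},\mu_*)\le\delta$, then the solution of (1) satisfies*

$$
\sup_sW_\infty(\mu_{t,s},\mu_*)\le Ce^{-\kappa t}\delta_0\qquad(t\ge0).
$$

*(b) Let $k(1),k(2),\dots$ be labels such that, for some $D\ge1$,*

$$
\big|\#\{j\le\ell:k(j)=k\}-\alpha_k\ell\big|\le D\qquad\text{for all }k,\ell .
$$

*Hold the first $N\ge D/\delta$ tokens fixed at $x_\ell=v_{k(\ell)}$. Let the others follow $\dot x_\ell=f(x_\ell,\ell^{-1}\sum_{j\le\ell}\delta_{x_j})$. If $\delta_0:=\sup_\ell|x_\ell(0)-v_{k(\ell)}|\le\delta$, then*

$$
\sup_\ell|x_\ell(t)-v_{k(\ell)}|\le C\big(e^{-\kappa t}\delta_0+D/N\big)\qquad(t\ge0).
$$

*(c) If every $\alpha_kL$ is an integer, placing $\alpha_kL$ tokens at each $v_k$ gives a locally exponentially stable equilibrium of the unmasked system $\dot x_\ell=f(x_\ell,L^{-1}\sum_{j\le L}\delta_{x_j})$.*

### 4.3 Exact Softmax at Low Temperature

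**Proposition 4.4.** *Let $d=2$ and $K\ge3$, and let $V=T$ be the rotation by $2\pi/K$. For all large $\beta$, the uniform measure on a regular $K$-gon is a cluster state of exact softmax. For $\zeta\in\mathbb D\setminus\{1\}$, the matrix $J+\zeta B$ is Hurwitz. At $\zeta=1$, the only eigenvalue outside the open left half-plane is the simple zero of rigid rotation.*

In particular, all $K$ vertices are asymptotically stable zeros of the field. The bound of Theorem 3.1(a) therefore depends on the truncation.

## 5 CONCLUSION AND LIMITATIONS

The one-cluster Fourier estimate extends to $d$ clusters and, in even dimension, no further. In the truncated model, a balanced mean rules out stable states with more than two clusters.

**Limitations.** We do not determine whether $\operatorname{Cap}(d)$ is $d$ or $d+1$ for odd $d$. We also do not determine the capacity of exact softmax at high temperature. Stability is local, and our all-time statement for finite causal sequences needs the frozen prefix.

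The weights depend on the prescribed state, and we do not estimate their condition number. Some ill-conditioning is unavoidable. If the mean–covariance field vanishes at two orthogonal unit vectors, then

$$
|Vm|^2\le|\mathsf P_{v_1}Vm|^2+|\mathsf P_{v_2}Vm|^2\le2\|V\|^2\|S\|^2,
$$

whereas $|m|\ge K^{-1/2}$ for orthonormal clusters.

## A RELATED WORKS

**Clusters in causal attention.** Karagodin et al. (2024) prove almost-sure collapse for $V=I$ and conjecture at most two clusters when $V$ has distinct positive eigenvalues. Nguyen et al. (2026) obtain two-cluster behavior under structural assumptions on the scores. Yi (2026) disproves the conjecture and constructs a stable configuration of three distinct tokens in the plane. This is the closest earlier result. Its clusters are individual tokens held in place by their attention to themselves, a weight that vanishes in the mean-field limit.

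**Unmasked attention.** Altafini (2025) and Kuehn & Yoon (2026) analyze the stability of one-point and antipodal equilibria for symmetric value matrices. Altafini also observes other stable clustered equilibria numerically and leaves their analysis open. Theorem 4.3(c) gives such equilibria rigorously, without imposing symmetry on $V$.

**Mean-field descriptions.** Position-indexed measures appear in Castin et al. (2023), and Duerinckx et al. (2026) prove a quantitative mean-field limit for a causal model. We take the truncated equation and its Fourier multiplier from Anonymous (2026).

**Tools from other fields.** Our count of zeros follows the secular equation of Forsythe & Golub (1965). Theorem 3.1(b) is essentially known from Martínez (1994), and we include a short proof. Lemma B.1 is a block version of the scaling argument of Fisher & Fuller (1958). The resolvent of the averaging operator is classical (Boyd, 1968). The polygon calculation follows the analysis of oscillator clusters by Okuda (1993).

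**Our contribution relative to prior work.** The main new result is Theorem 4.1, together with the exact capacity that it yields in even dimension. We know of no earlier proof that three or more clusters of positive mass can be stable under single-head attention with arbitrarily small scores.

## B MAIN THEORY

### B.1 The Disc Criterion

*Proof of Lemma 2.2.* The numbers $(1-i\xi)^{-1}$ fill $\partial\mathbb D\setminus\{0\}$. For fixed $t$, the matrix $e^{t(J+\zeta B)}$ is entire in $\zeta$. By continuity and the maximum principle, the bound in Definition 2.1 extends to $\mathbb D$, so $J+\zeta B$ is Hurwitz there. Conversely, a compact family of Hurwitz matrices satisfies a uniform exponential bound. □

### B.2 Counting Attracting Zeros

*Proof of Theorem 3.1.* Write $g(x)=\mathsf P_x(b+Ax)$, where $b=Vm_\nu$ and $A=V\Sigma_\nu S^\top$.

(a) We use two standard facts.

- The indices of a field on a compact manifold, pointing outward on any boundary, sum to the Euler characteristic (Milnor, 1965, §6).
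- An asymptotically stable zero of $g$ is isolated and has index $1$ for $-g$ (Krasnosel'skii & Zabreiko, 1984, Theorem 52.1).

It therefore suffices to bound the number of disjoint caps, with no zeros on their boundaries, in which $-g$ has total index $1$. This property survives small changes of $b$.

The map $b\mapsto\mathsf P_xb$ is onto the tangent space. By parametric transversality, all zeros are nondegenerate for almost every $b$. We may also assume that $b$ is outside the range of $\lambda I-A$ for each real eigenvalue $\lambda$ of $A$.

A zero satisfies $b+Ax=\lambda x$ for some real $\lambda$. Hence $x=(\lambda I-A)^{-1}b$, where $\lambda$ is a root of

$$
\det(\lambda I-A)^2-|\operatorname{adj}(\lambda I-A)\,b|^2 .
$$

This polynomial is monic of degree $2d$. If $n_\pm$ counts the zeros of $-g$ with index $\pm1$, then

$$
n_++n_-\le2d,\qquad n_+-n_-=\chi(\mathbb S^{d-1})=1+(-1)^{d-1}.
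$$

Thus $n_+\le2\lceil d/2\rceil$. Each of our caps contains a zero of index $1$, which proves (a).

(b) Here $g$ is the spherical gradient of $b\cdot x+\frac12x^\top Ax$. An asymptotically stable zero is a strict local maximum of this function. Any three points of the sphere lie on a circle. On that circle the function is a trigonometric polynomial of degree at most two, so it has at most two strict local maxima.

(c) If $b=0$, the zeros are the unit eigenvectors of $A$. Let $v,w$ be two nonparallel ones, with eigenvalues $\lambda\ge\lambda'$. For $\delta\neq0$, the normalization of $w+\delta e^{(\lambda-\lambda')t}v$ is a trajectory that does not converge to $w$. So $w$ is not asymptotically stable. □

### B.3 Separation of Time Scales

Consider a block matrix $M$ on $H_2\oplus\dots\oplus H_K$. Write $M_{>n}$ for its principal submatrix on the blocks above $n$. Let $\Xi_n$ be the Schur complement of $M_{>n}$ in $M_{\ge n}$, with $\Xi_K=M_{KK}$.

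**Lemma B.1.** *Let $M(\zeta)$ be continuous on $\mathbb D$, and suppose that $\Xi_K(\zeta),\dots,\Xi_2(\zeta)$ are defined and Hurwitz there. Let $M_R\to M$ uniformly on $\mathbb D$ as $R\to\infty$, and put $\Lambda_R=\operatorname{diag}(R^nI_{H_n})$. For all large $R$, the matrix $\Lambda_RM_R(\zeta)$ is Hurwitz for every $\zeta\in\mathbb D$.*

*Proof.* By compactness, it suffices to consider sequences $R\to\infty$ and $\zeta_R\to\zeta$. Fix $n$. The number $zR^n$ is an eigenvalue exactly when $\det(zR^n\Lambda_R^{-1}-M_R)=0$, with the same multiplicity. Multiply each block row $k<n$ by $R^{k-n}$. The determinant then converges locally uniformly to

$$
z^{\dim H_2+\dots+\dim H_{n-1}}\,\det(-M_{>n})\,\det(zI-\Xi_n).
$$

By Rouché's theorem, $\dim H_n$ eigenvalues have the form $R^n(\omega+o(1))$ with $\omega$ an eigenvalue of $\Xi_n(\zeta)$. Different values of $n$ give different orders of magnitude. These groups therefore account for all eigenvalues. □

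### B.4 The Construction

*Proof of Theorem 4.1.* Choose coordinates with $v_k=e_k$. We treat $K=d$ first.

**Step 1: the weights.** For $2\le k\le K$, put

$$
\gamma_k=2(-1)^{K-k},\qquad \sigma(x)=\sum_jx_j,\qquad q_k(x)=x_k-\gamma_k\sigma(x).
$$

Then

$$
q_k(e_i)+\gamma_k=\delta_{ik},\qquad 1-\sum_{k>n}\gamma_k=\frac{\gamma_n}{2}\quad(2\le n\le K). \tag{2}
$$

For positive parameters $\varepsilon_2,\dots,\varepsilon_K$, define $S=\beta T$ by

$$
(S^\top x)_1=0,\qquad (S^\top x)_k=-\varepsilon_kq_k(x)\quad(k\ge2).
$$

The queries $p^i=S^\top e_i$ of the clusters are

$$
p^1=\sum_{k\ge2}\varepsilon_k\gamma_ke_k,\qquad p^i=p^1-\varepsilon_ie_i\quad(i\ge2).
$$

Set $V=\operatorname{diag}(R,R^2,\dots,R^K)\,U$, where the rows $U_k$ depend on the model.

*Mean–covariance model.* Put $\Psi=\Phi^{\rm mc}$ and $Z_i=\rho_k=1$. Then $\Psi(p,\mu_*)=w(p)$, with $w_j(p)=\alpha_j(1+p_j-\alpha\cdot p)$. Define

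$$
U_kz=\frac1{\varepsilon_k}\Big(\frac{z_1}{\alpha_1}-\frac{z_k}{\alpha_k}\Big)+\gamma_k\sigma(z)\quad(k\ge2),
\qquad U_1z=\sigma(z)-\sum_{k\ge2}U_kz .
$$

This gives $U_kw(S^\top x)=q_k(x)+\gamma_k$ for $k\ge2$.

*Exact softmax.* Let $\Psi(p,\nu)=\int ze^{p\cdot z}\nu(dz)$ be the numerator of $\Phi^{\rm sm}$. Then $\Psi(p,\mu_*)=w(p)$, with $w_j(p)=\alpha_je^{p_j}$. Put $Z_i=\sigma(w(p^i))$ and $\rho_k=\varepsilon_k/(1-e^{-\varepsilon_k})$. Define

$$
U_kz=\frac{z_1/\alpha_1-e^{-\varepsilon_k\gamma_k}z_k/\alpha_k}{1-e^{-\varepsilon_k}}\quad(k\ge2),
\qquad U_1z=\frac{z_1}{\alpha_1}-\sum_{k\ge2}U_kz .
$$

This gives, for $k\ge2$,

$$
U_kw(S^\top x)=\frac{1-e^{-\varepsilon_k(q_k(x)+\gamma_k)}}{1-e^{-\varepsilon_k}} .
$$

In both models, (2) gives $Uw(p^i)=e_i$. Hence $V\Psi(p^i,\mu_*)=R^ie_i$, and $\mu_*$ is a cluster state.

**Step 2: the mode equation.** Write $y_i=(y_{ik})_k$, with $y_{ii}=0$. The projected numerator vanishes at each cluster, so the derivative of the softmax denominator does not contribute. The equation $\dot Y=(J+\zeta B)Y$ takes the form

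$$
Z_i\,\dot y_{ik}=R^k\,G_{ik}(y)-R^i\,y_{ik}\qquad(k\ne i). \tag{3}
$$

Here $G_{ik}$ is $U_k$ applied to the query variation of $\Psi$ plus $\zeta$ times its measure variation. It does not depend on $R$.

We need $G_{ik}$ explicitly only for $i<k$ and for *upper* arrays, meaning that $y_{jl}=0$ whenever $l\le j$. By Step 1, the query variation contributes $\rho_kq_k(y_i)$. The measure variation of $\Psi(p,\cdot)$ in the two models is, respectively,

$$
\sum_jw_j(p)y_j+\sum_j\alpha_j(p\cdot y_j)(e_j-\alpha),
\qquad
\sum_jw_j(p)\big(y_j+(p\cdot y_j)e_j\big).
$$

Apply $U_k$ at $p=p^i$, using $y_{j1}=0$, $p^i_1=0$ and $p^i_k=\varepsilon_k\gamma_k$. We obtain $G_{ik}=\rho_kg_{ik}$, where

$$
g_{ik}(y)=y_{ik}-\gamma_k\sigma(y_i)+\zeta\,u_k(p^i,y), \tag{4}
$$

$$
u_k(p,y)=\frac1{\varepsilon_k}\Big[p\cdot(y_1-y_k)-\sum_{j<k}a_{jk}(p)\,y_{jk}\Big]+\gamma_k\sum_jc_j(p)\,\sigma(y_j). \tag{5}
$$

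In the mean–covariance model, $a_{jk}=w_j/\alpha_k$ and $c_j=w_j$. For softmax, $a_{jk}=w_j/w_k$ and $c_j=0$. In both cases these are smooth real functions, and $a_{jk}(0)=\alpha_j/\alpha_k>\alpha_j$.

From now on, all $\varepsilon_k$ lie below a fixed constant, chosen so that

$$
\|S\|\le\epsilon,\qquad \|p^1\|_1\le\alpha_1/8,\qquad a_{jk}(p^1)\ge\alpha_j/2. \tag{6}
$$

**Step 3: the reduced matrices.** Let $\mathcal E_n$ be the space of upper arrays supported in columns $k\ge n$. Let $\mathcal G_n:\mathcal E_n\to\mathcal E_n$ be the map $y\mapsto(g_{ik}(y))_{i<k,\ k\ge n}$. Its formula divides only by $\varepsilon_n,\dots,\varepsilon_K$. It therefore extends smoothly to zero values of $\varepsilon_2,\dots,\varepsilon_{n-1}$.

Suppose that $\mathcal G_{n+1}$ is invertible, a condition that is empty for $n=K$. For $\eta\in\mathbb C^{n-1}$, there is then a unique $y\in\mathcal E_n$ with

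$$
y_{in}=\eta_i\quad(i<n),\qquad g_{ik}(y)=0\quad(k>n,\ i<k). \tag{7}
$$

Define $(N_n\eta)_i=g_{in}(y)/Z_i$. If $N_n$ is invertible, so is $\mathcal G_n$.

We choose $\varepsilon_K,\varepsilon_{K-1},\dots,\varepsilon_2$ in this order so that every $N_n$ is Hurwitz on $\mathbb D$. Assume that $\varepsilon_K,\dots,\varepsilon_{n+1}$ are fixed. Assume also that, for some $\delta>0$, the matrices $N_K,\dots,N_{n+1}$ are defined and Hurwitz on $\mathbb D$ whenever $\varepsilon_2,\dots,\varepsilon_n\in[0,\delta]$.

Temporarily set $\varepsilon_2=\dots=\varepsilon_{n-1}=0$, and let $\varepsilon_n\in(0,\delta]$. Then $p^i=p^1$ and $Z_i=Z_1$ for $i<n$. All $O$-terms below are uniform in $\zeta\in\mathbb D$ and $\varepsilon_n$. By compactness, $\mathcal G_{n+1}^{-1}$ is uniformly bounded, so the solution of (7) satisfies $y=O(|\eta|)$.

*Differences between clusters.* Let $i<n$ and $\Delta=y_i-y_1$. The feedback terms in (4) are identical for these two rows. Hence (7) gives $\Delta_k=\gamma_k\sigma(\Delta)$ for $k>n$. Summing over $k$ and using (2), we get $\gamma_n\sigma(\Delta)=2\Delta_n$. Therefore

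$$
g_{in}(y)-g_{1n}(y)=\Delta_n-\gamma_n\sigma(\Delta)=-(\eta_i-\eta_1).
$$

So $Z_1N_n+I$ has range in the line spanned by $\mathbf 1=(1,\dots,1)$. The eigenvalues of $Z_1N_n$ are thus $-1$, repeated $n-2$ times, and

$$
\theta=g_{1n}(y),\qquad\text{where $y$ solves (7) with }\eta=\mathbf 1 .
$$

*The remaining eigenvalue.* Take $\eta=\mathbf 1$. For $k>n$ we have $u_k(p^1,y)=O(1)$, so (7) gives $y_{1k}=\gamma_k\sigma(y_1)+O(|\zeta|)$. Summing and using (2), we find $\gamma_n\sigma(y_1)=2+O(|\zeta|)$. Hence

$$
\theta=-1+O(|\zeta|)+\zeta\,u_n(p^1,y). \tag{8}
$$

Now put $\Delta=y_1-y_n$, so that $\Delta_n=1$. Since $p^1-p^n=\varepsilon_ne_n$, equation (7) gives $\Delta_k=\gamma_k\sigma(\Delta)+O(\varepsilon_n)$ for $k>n$. Summing once more yields

$$
\Delta_k=2\gamma_k/\gamma_n+O(\varepsilon_n)\qquad(k>n).
$$

The leading term is real and independent of $\zeta$. Substituting into (5),

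$$
u_n(p^1,y)=-\frac{a}{\varepsilon_n}+O(1),\qquad
a=\sum_{j<n}a_{jn}(p^1)-p^1_n-2\sum_{k>n}\frac{\gamma_k}{\gamma_n}\,p^1_k .
$$

The number $a$ is real. By (6), $a\ge\alpha_1/2-2\|p^1\|_1\ge\alpha_1/4$.

Use (8) and $\operatorname{Re}\zeta\ge|\zeta|^2$. For a constant $C$ independent of $\varepsilon_n$ and $\zeta$,

$$
\operatorname{Re}\theta\le-1+C|\zeta|-\frac{\alpha_1}{4\varepsilon_n}|\zeta|^2
\le-1+\frac{C^2\varepsilon_n}{\alpha_1}.
$$

Fix $\varepsilon_n>0$ so small that the right side is negative. Then $N_n$ is Hurwitz on $\mathbb D$. By continuity and compactness, it remains so for all sufficiently small $\varepsilon_2,\dots,\varepsilon_{n-1}\ge0$. This completes the induction, with every $\varepsilon_k$ positive.

**Step 4: choosing $R$.** Let $H_n$ consist of the coordinates $y_{ik}$ with $\max(i,k)=n$. By (3),

$$
J+\zeta B=\Lambda_R\big(M(\zeta)+O(1/R)\big).
$$

Row $(i,k)$ of $M$ is $G_{ik}(y)/Z_i$ if $i<k$, and $-y_{ik}/Z_i$ if $i>k$.

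Rows of the second kind force the entries below the diagonal to vanish at each eliminated level. Consequently $\Xi_n$ is block triangular, with diagonal blocks $-I/Z_n$ and $\rho_nN_n$. Both are Hurwitz on $\mathbb D$. Lemmas B.1 and 2.2 show that $\mu_*$ is stable for large $R$.

Finally, if $K<d$, extend $V$ and $S$ by zero. The first $K$ coordinates obey the same linearized equations. Each further coordinate satisfies $Z_i\dot y_{ik}=-R^iy_{ik}$, so the state remains stable. □

Corollary 4.2 follows from Theorem 4.1, Theorem 3.1(a) and Lemma 2.2.

### B.5 Nonlinear Stability

*Proof of Theorem 4.3.* Let $\mathcal X$ be the space of bounded Borel maps $Y:(0,1]\times[0,1]\to E$, with the supremum norm. Use the charts $\chi_k(y)=(v_k+y)/|v_k+y|$. A measurable family that is $W_\infty$-close to $\mu_*$ can be written as

$$
\mu_s=\sum_k\alpha_k\int_0^1\delta_{\chi_k(y_k(s,\omega))}\,d\omega ,
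$$

with $\|Y\|$ comparable to $\sup_sW_\infty(\mu_s,\mu_*)$.

The characteristics of (1) solve a locally Lipschitz equation $\dot Y=\mathcal F(Y)$ in $\mathcal X$. Taylor expansion under the prefix averages gives

$$
\mathcal F(Y)=JY+B\mathcal HY+O(\|Y\|^2),\qquad
\mathcal HY(s,\omega)=\frac1s\int_0^s\bar Y(u)\,du ,
$$

where $\bar Y(u)=\int_0^1Y(u,\omega)\,d\omega$.

**The linear flow.** If $\zeta\notin\mathbb D$, then $z=1/\zeta$ satisfies $\operatorname{Re}z<1$. Fubini's theorem verifies that, on the complexification of $\mathcal X$,

$$
(\zeta-\mathcal H)^{-1}Y=zY+z^2s^{z-1}\int_0^su^{-z}\,\bar Y(u)\,du .
$$

This operator has norm at most $|z|+|z|^2/(1-\operatorname{Re}z)$. Hence the spectrum of $\mathcal H$ lies in $\mathbb D$.

Choose a slightly larger circle on which $J+\zeta B$ is still Hurwitz. Constant matrices commute with $\mathcal H$, so integration over this circle gives

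$$
e^{t(J+B\mathcal H)}=\frac1{2\pi i}\oint e^{t(J+\zeta B)}(\zeta-\mathcal H)^{-1}\,d\zeta .
$$

Thus $\|e^{t(J+B\mathcal H)}\|\le C_0e^{-2\kappa t}$ for some $C_0,\kappa>0$.

**The forced equation.** Suppose that $\dot Y=\mathcal F(Y)+r(t)$ with $\|r(t)\|\le\bar r$. While $\|Y\|$ is small, the quadratic remainder has norm at most $\kappa\|Y\|/C_0$. Duhamel's formula and Grönwall's inequality then give

$$
\|Y(t)\|\le C_0e^{-\kappa t}\|Y(0)\|+C_0\bar r/\kappa. \tag{9}
$$

If $\|Y(0)\|$ and $\bar r$ are small, a continuity argument extends (9) to all $t\ge0$. Taking $r=0$ proves (a).

**Finite causal sequences.** Rescaling positions shows that (9) holds on every interval $(0,s_{\max}]$, with the same constants. Let $y_k(s)$, independent of $\omega$, be the chart coordinate of the $\lceil\alpha_ks\rceil$-th token with label $k$. The index $\ell$ of this token satisfies $|\ell-s|=O(D)$.

Let $\nu_s$ be the prefix measure of this profile. For each label $k'$, the measure $s\nu_s$ counts the first $\alpha_{k'}s$ tokens with that label, the last one fractionally. Therefore

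$$
\Big\|\nu_s-\frac1\ell\sum_{j\le\ell}\delta_{x_j}\Big\|_{\rm TV}=O(D/\ell).
$$

The velocity $f$ is Lipschitz in its measure argument in total variation. So a moving token, which has $\ell>N$, follows $\mathcal F$ up to an error $O(D/N)$.

For a frozen token, $\nu_s=\mu_*$ unless $s\nu_s$ includes moving tokens. That happens only when $s=N+O(D)$, and then only $O(D)$ moving tokens are included. Thus the corresponding component of $\mathcal F(Y)$ is $O(D/N)$.

Estimate (9) now applies with $\bar r=O(D/N)$. Since $s_{\max}$ is arbitrary, this proves (b).

**Unmasked attention.** The Jacobian acts by $J+B$ on the cluster averages of the perturbations. It acts by the blocks of $J$ on deviations from those averages. Since $0,1\in\mathbb D$, both actions are Hurwitz. This proves (c). □

### B.6 Regular Polygons

*Proof of Proposition 4.4.* Put $\phi=2\pi/K$ and $h(u)=e^{\beta\cos u}\sin u$. A token at angle $\vartheta$, attending to equal masses at angles $\vartheta_j$, has angular velocity

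$$
\frac{\sum_jh(\vartheta_j+\phi-\vartheta)}{\sum_je^{\beta\cos(\vartheta_j+\phi-\vartheta)}} .
$$

For $\vartheta_j=j\phi$, this vanishes at each vertex because $h$ is odd. With indices modulo $K$, the mode equation is

$$
\dot y_j=\sum_lc_l\,(\zeta y_{j+l-1}-y_j),\qquad
c_l=\frac{h'(l\phi)}{\sum_ne^{\beta\cos(n\phi)}} .
$$

As $\beta\to\infty$, we have $c_0\to1$ and $c_l\to0$ for $l\ne0$. Put $c=\sum_lc_l$. The eigenvalues of this circulant system are

$$
\zeta\sum_lc_l\,e^{iq(l-1)\phi}-c,\qquad q=0,\dots,K-1 .
$$

For $q=0$, the eigenvalue is $-c(1-\zeta)$. For large $\beta$, it has negative real part throughout $\mathbb D$ except at $\zeta=1$, where it corresponds to rigid rotation.

For $q\ne0$, the eigenvalue converges uniformly on $\mathbb D$ to $\zeta e^{-iq\phi}-1$. This limit has negative real part on the compact set $\mathbb D$, because $1$ is the only point of $\mathbb D$ with modulus one. □
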